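\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\def\re{{\mathbb{R}}}

\title{{\bf A Short Proof of the Iteration Complexity of Fixed-Step
Momentum Methods for Convex Quadratic Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hagedorn and Jarre bounded the number of steps after which the midpoint of two
consecutive iterates of Polyak's momentum method has reduced the Euclidean
distance to the minimizer of a strictly convex quadratic function by a factor
$\epsilon$. This note gives a short proof of their theorem. The midpoints
satisfy the same recursion as the iterates, and their initial values lead to a
closed formula whose two coefficients do not depend on the Hessian. The triangle
inequality then yields the exact worst-case error. No matrix norms or case
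distinctions are needed, and the original restriction to small $\epsilon$
disappears. The companion theorem for Nesterov's method follows from the same
scalar estimate.
\end{abstract}

\noindent
{\bf Key words:} Heavy ball method, convex quadratic optimization, iteration
complexity, averaging

\section{Introduction}

Consider a strictly convex quadratic function $f:\re^n\to\re$ with minimizer
$x^*$ and Hessian $H$. Suppose that the eigenvalues of $H$ lie in a known
interval $[\underline m,\overline m]$ with $\underline m>0$, and write
$\kappa:=\overline m/\underline m$. Polyak's momentum method, or ``Heavy Ball
Method'' \cite{polyak}, starts from $x^{-1}:=x^0\in\re^n$ and computes
$$
x^{k+1}=x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1})\qquad (k\ge0).
\leqno(HBM)
$$
Nesterov's accelerated gradient method \cite{nesterov} starts from $y^0:=x^0$
and computes
$$
y^{k+1}=x^k-\alpha\nabla f(x^k),\qquad
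x^{k+1}=y^{k+1}+\beta(y^{k+1}-y^k)\qquad (k\ge 0).
\leqno(NAG)
$$
In both methods the step length $\alpha$ and the momentum parameter $\beta$ are
fixed. As in \cite{hj}, the point returned after $k$ steps is the midpoint
$$
\bar x^k:=\tfrac12(x^{k-1}+x^k).
$$

\subsection{Main Results}

The purpose of this note is a simple proof of the following statement.

\begin{theorem}\label{thm1}
Let $\kappa\ge6$, and run $(HBM)$ with $\alpha=2/\overline m$ and
$\beta=\big(1-\sqrt{2/\kappa}\,\big)^2$. Then, for all $x^0\in\re^n$ and all
$\epsilon\in(0,1)$,
$$
\|\bar x^k-x^*\|_2\le\epsilon\,\|x^0-x^*\|_2
\qquad\hbox{whenever}\qquad
k\ge1+\big\lceil\sqrt{2\kappa}\,\ln(\tfrac2\epsilon)\big\rceil .
$$
\end{theorem}

This contains the main theorem of Hagedorn and Jarre \cite[Theorem 1]{hj},
which has the same parameters, output and number of steps, but assumes
$\kappa\ge28$ and $\epsilon\le1/\kappa$. Their result for $(NAG)$ is recovered
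in Section~\ref{sec.nag}, again under weaker hypotheses.

\subsection{Related work}

The asymptotic rate of $(HBM)$ is due to Polyak \cite{polyak}. The proof in
\cite{hj} writes the method with $2\times2$ iteration matrices, brings these to
triangular form, and bounds the norms of their powers by $2(k+1)\rho^{k-1}$,
where $\rho$ is the spectral radius. A separate logarithmic estimate then
absorbs the factor $k+1$, and this is where $\kappa\ge28$ and
$\epsilon\le1/\kappa$ enter. A similar bound on matrix powers appears in
\cite[Lemma 2]{msj}. Such bounds cover every pair of starting points, so a
factor of order $k$ cannot be avoided in them. The bound of \cite{wla} has no
such factor, but it needs $\beta>(1-\sqrt{\alpha\lambda_{\min}(H)})^2$, which
fails in Theorem~\ref{thm1} when $\underline m=\lambda_{\min}(H)$.

Closest to the argument below is the representation of the error by Chebyshev
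polynomials of the first and second kind. It is given in
\cite[Theorem B.2]{goujaud} and \cite{pedregosa} for a heavy ball method whose
first step is shortened to $\alpha/(1+\beta)$, and in
\cite[Appendix A.1.1]{paquette} for Nesterov's method. Formula \eqref{formula}
below is this classical representation, written in terms of the characteristic
roots, and no novelty is claimed for it. For the iterates of $(HBM)$, which
takes a full first step, one of its coefficients depends on the eigenvalue and
is not small; estimating the two terms separately brings back the factor of
order $k$.

The point of this note is to apply the formula to the midpoints instead. In
\cite{hj} the midpoint is formed only in the last step of the proof. But the
midpoints are themselves a heavy ball sequence, with a first step of half the
length, and for them the coefficient in question is the small constant
$\frac12(1-\beta)$. That halving the first step damps the initial growth of the
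error is remarked in \cite[Section 1.2]{hj}. This growth is studied in
\cite{dkp,msj}, and its reduction by averaging over many iterates in \cite{dm}.

\section{Analysis of $(HBM)$}

The proof has three steps:
\begin{enumerate}
\item Section~\ref{sec.rec} solves a scalar recursion.
\item Section~\ref{sec.mid} inserts the initial values of the midpoints.
\item Section~\ref{sec.count} converts the resulting bound into a number of
steps.
\end{enumerate}
A translation and an orthogonal change of variables affect neither the methods
nor Euclidean distances. Hence one may take $x^*=0$ and $f(x)=\frac12x^TDx$,
where $D$ is diagonal with $D_{i,i}\in[\underline m,\overline m]$. Only the
following property of the parameters of $(HBM)$ is used.

\begin{assumption}\label{ass}
The number $\rho:=\sqrt\beta$ lies in $(0,1)$, and
$$
(1-\rho)^2\le\alpha\underline m,\qquad \alpha\overline m\le(1+\rho)^2.
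$$
\end{assumption}

The parameters of Theorem~\ref{thm1} have this property:
$\rho=1-\sqrt{2/\kappa}$ gives $\alpha\underline m=(1-\rho)^2$, and
$\kappa\ge6$ gives $1+\rho\ge2-1/\sqrt3>\sqrt2=\sqrt{\alpha\overline m}$.

\subsection{A scalar recursion}\label{sec.rec}

Let $p\in\re$ and $r>0$ with $|p|\le2r$, and let
\begin{equation}\label{rec}
u_{k+1}=p\,u_k-r^2u_{k-1}\qquad(k\ge1).
\end{equation}
The roots $\lambda_\pm$ of $t^2-pt+r^2$ are complex conjugates (possibly real
and equal), so $|\lambda_\pm|=r$. The solution of \eqref{rec} is
\begin{equation}\label{formula}
u_k=u_0\,\frac{\lambda_+^k+\lambda_-^k}{2}+\Big(u_1-\frac p2\,u_0\Big)h_k,
\qquad\hbox{where}\qquad
h_k:=\sum_{\ell=0}^{k-1}\lambda_+^\ell\lambda_-^{k-1-\ell}.
\end{equation}
Indeed, both sides agree for $k=0,1$, since $h_0=0$ and $h_1=1$. The powers
$\lambda_\pm^k$ satisfy \eqref{rec}, and so does $h_k$, because
$h_{k+1}-\lambda_-h_k=\lambda_+^k=\lambda_+(h_k-\lambda_-h_{k-1})$.
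By the triangle inequality,
\begin{equation}\label{est}
|u_k|\le r^k\,|u_0|+k\,r^{k-1}\,\Big|u_1-\frac p2\,u_0\Big|.
\end{equation}

\subsection{The error of the midpoints}\label{sec.mid}

Fix a coordinate $i$ and put $p:=1+\beta-\alpha D_{i,i}$.
Assumption~\ref{ass} gives $|p|\le2\rho$, and $(HBM)$ reads
$x_i^{k+1}=p\,x_i^k-\rho^2x_i^{k-1}$ for $k\ge0$. Averaging two consecutive
equations shows that $u_k:=\bar x_i^k$ satisfies \eqref{rec} with $r=\rho$.
Its initial values are $u_0=x_i^0$ and $u_1=(1-\frac12\alpha D_{i,i})x_i^0$,
so the eigenvalue $D_{i,i}$ cancels from the second coefficient:
\begin{equation}\label{key}
u_1-\frac p2\,u_0=\frac{1-\beta}2\,x_i^0 .
\end{equation}
Inserting this in \eqref{est}, squaring, and summing over $i$ gives
\begin{equation}\label{main}
\|\bar x^k\|_2\le\Big(\rho+k\,\frac{1-\beta}2\Big)\rho^{k-1}\,\|x^0\|_2
\qquad(k\ge1).
\end{equation}

\subsection{On the number of iterations}\label{sec.count}

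Put $s:=1-\rho$. For every $j\ge0$, the inequality $1+t\le e^t$ yields
\begin{equation}\label{exp}
(1+js)(1-s)^j\le2\big(1+\tfrac{js}2\big)e^{-js}\le2e^{-js/2}.
\end{equation}
Since $\frac12(1-\beta)=\frac12(1+\rho)s\le s$, the bracket in \eqref{main} is
at most $\rho+ks=1+(k-1)s$. Thus \eqref{exp} with $j=k-1$ shows
\begin{equation}\label{final}
\|\bar x^k\|_2\le2e^{-(k-1)s/2}\,\|x^0\|_2 .
\end{equation}
The right-hand side is at most $\epsilon\|x^0\|_2$ once
$k-1\ge\frac2s\ln(\frac2\epsilon)$. For the parameters of Theorem~\ref{thm1}
one has $\frac2s=\sqrt{2\kappa}$, and the theorem is proved.
\hfill$\square$

\subsection{Nesterov's accelerated gradient method}\label{sec.nag}

Now let $\kappa>1$, and set
$$
s:=1/\sqrt\kappa,\qquad \rho:=1-s,\qquad \alpha:=1/\overline m,\qquad
\beta:=\frac{1-s}{1+s}.
$$
Fix $i$ and put $q:=1-\alpha D_{i,i}\in[0,1-s^2]$. Suppose first that $q>0$.
In $(NAG)$ one has $y_i^{k+1}=q\,x_i^k$, so $u_k:=y_i^k$ satisfies \eqref{rec}
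with $p=(1+\beta)q$ and $r^2=\beta q$. The bound
$q\le1-s^2=4\beta/(1+\beta)^2$ gives $|p|\le2r$ and $r\le\rho$. Moreover,
$$
u_0=x_i^0,\qquad
u_1-\frac p2\,u_0=q\,\frac{1-\beta}2\,x_i^0=\frac{qs}{1+s}\,x_i^0 .
$$
Apply \eqref{est} to $u_{k+1}=q\,x_i^k$ and divide by $q$. For $k\ge1$ this
gives
$$
|x_i^k|\le\Big(\beta r^{k-1}+\frac{(k+1)s}{1+s}\,r^k\Big)|x_i^0|
\le\frac{1+(k+1)s}{1+s}\,\rho^k|x_i^0|\le(1+ks)\rho^k|x_i^0| .
$$
The resulting bound on $|x_i^k|$ is trivial for $k=0$, and it extends to $q=0$
because $x_i^k$ is a polynomial in $q$. By \eqref{exp},
$\|x^k\|_2\le2e^{-ks/2}\|x^0\|_2$ for all $k\ge0$. Averaging two consecutive
iterates gives \eqref{final} again, now with $\frac2s=2\sqrt\kappa$. This
proves the following theorem, which is \cite[Theorem 2]{hj} without the
hypotheses $\kappa\ge28$ and $\epsilon\le1/\kappa$.

\begin{theorem}\label{thm2}
Let $\kappa>1$, and run $(NAG)$ with $\alpha=1/\overline m$ and
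$\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
=\frac{(1-1/\sqrt\kappa)^2}{1-1/\kappa}$. Then, for all $x^0\in\re^n$ and all
$\epsilon\in(0,1)$,
$$
\|\bar x^k-x^*\|_2\le\epsilon\,\|x^0-x^*\|_2
\qquad\hbox{whenever}\qquad
k\ge1+\big\lceil2\sqrt{\kappa}\,\ln(\tfrac2\epsilon)\big\rceil .
$$
\end{theorem}

\subsection{A note on sharpness and on longer steps}

For the parameters of Theorem~\ref{thm1}, the eigenvalue
$D_{i,i}=\underline m$ leads to $\lambda_+=\lambda_-=\rho$. Then all terms in
\eqref{formula} have the same sign, and \eqref{main} holds with equality when
$x^0$ is a corresponding eigenvector. So, for every $k\ge1$, \eqref{main} is
the exact worst case over all quadratic functions with eigenvalues in
$[\underline m,\overline m]$.

For $\kappa>1$, Assumption~\ref{ass} also admits Polyak's optimal parameters
$$
\alpha=\frac4{(\sqrt{\overline m}+\sqrt{\underline m})^2},\qquad
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
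$$
for which both of its inequalities are equalities. By \eqref{final},
$1+\lceil(\sqrt\kappa+1)\ln(\frac2\epsilon)\rceil$ steps then suffice. The
averaging matters here. For $D_{i,i}=\overline m$, formula \eqref{formula}
applied to the iterates themselves gives
$$
x_i^k=(-\rho)^k\big(1+k(1+\rho)\big)x_i^0,
$$
which for large $\kappa$ first grows by a factor of order $\sqrt\kappa$; this
is the peak effect of \cite{dkp}. The midpoints have no such peak, since the
factor in \eqref{main} is at most $(1+(k-1)s)(1-s)^{k-1}\le1$.

\section{Conclusion}

The complexity bound of \cite{hj} for the momentum method reduces to the
cancellation \eqref{key}, the triangle inequality, and $1+t\le e^t$. The same
argument gives the exact worst-case error of the midpoints, holds for every
accuracy $\epsilon\in(0,1)$, and extends to Polyak's optimal step length and to
Nesterov's method.

\end{document}
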